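# The Number of Search Directions Needed over an Arbitrary Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search direction of an interior-point algorithm is the intersection of a maximal monotone affine subspace, which holds the data, with a strictly and maximal antitone one, which the algorithm chooses. For every proper cone $K$ we determine, up to a square, the worst-case number of such directions that a deterministic method needs when all other computation is free. Let $\vartheta(K)$ be the supremum of the ratio of trace norm to spectral norm over the slack matrices of $K$. From a centered start, a method that uses no barrier reduces the duality gap by a factor $\epsilon$ with $O(\vartheta\log(2/\epsilon))$ directions. On the other hand, every deterministic method needs $\Omega(\sqrt\vartheta)$ directions to halve it. Both exponents of $\vartheta$ are attained. The number $\vartheta$ never exceeds the optimal barrier parameter $\nu$, but there are cones of dimension $d+2$ with $\vartheta\le4$ and $\nu=\Omega(d^{1/12})$.

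**Key words** Interior-Point Algorithm, Search Direction, Monotonicity, Oracle Complexity, Slack Matrix, Self-Concordant Barrier

## 1. Introduction.

Shida, Shindoh and Kojima [18] showed that the main search directions for semidefinite programs arise from one construction. Each is the unique common point of a maximal monotone affine subspace and a strictly and maximal antitone affine subspace. This construction does not mention the cone, and it suggests a question about all directions at once. If a method may intersect the data with any antitone subspaces it likes, how many intersections does it need, and which property of the cone decides the number?

The standard upper bound is due to Nesterov and Nemirovskii [16]: a self-concordant barrier with parameter $\nu$ gives $O(\sqrt\nu\log(1/\epsilon))$ Newton steps. Better barriers are available when the problem has few variables or few equations [10, 19]. Lower bounds on $\nu$ [7, 8, 16] limit this approach, but not other ways of using Newton systems. Likewise, the iteration lower bounds in [2, 5, 20] concern particular algorithms, or methods that stay near a central path. Bubeck, Cohen, Lee and Li [3] showed that $\ell_p$ regression can be solved with fewer linear systems than any symmetric self-concordant barrier for the $\ell_p$ ball predicts. So the barrier parameter cannot be expected to be the answer in general.

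This paper answers the question, up to a square, for deterministic methods and every proper cone. The answer is the number $\vartheta(K)$ defined in (1) below. A family of cones admits a dimension-free bound $O(\log(2/\epsilon))$ from centered starts if and only if $\vartheta$ is bounded on the family. The lower bound puts no restriction on neighborhoods, step lengths, scalings or right-hand sides. The upper bound comes from a new feasible interior-point method. We also separate $\vartheta$ from $\nu$, with no symmetry assumption on the barrier. Throughout, only search directions are counted. Computations that involve $K$ but not the data are free.

Several ingredients are borrowed. Slack matrices of cones come from the theory of lifts [6], and the depth defined in Section 2 is related to the factorization norm studied in [12]. Lemmas 2.3 and 2.5 follow the variational arguments of John [9] and Lewis [11]. The inner loop of the algorithm is the Peaceman–Rachford iteration [13], and its outer loop resembles projection and rescaling methods [4, 17]. The lower bounds use a resisting oracle in the sense of [15]. The bound on $\nu$ rests on the obstruction to dimension-free smoothing found by Nemirovskii and Semenov [14].

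Section 2 contains the definitions and five lemmas. Section 3 states and proves the main results (Theorems 3.1 and 3.2). Section 4 discusses their scope.

## 2. Basic Lemmas.

Let $\mathcal H$ be a finite dimensional real vector space with inner product $x\cdot y$ and norm $|x|$. Let $K\subset\mathcal H$ be a proper cone (closed, convex, pointed, with nonempty interior). Let $K^*$ be its dual, and put $\mathcal K=K\times K^*$. For $z=(x,y)$ and $z'=(x',y')$ write
$$g(z)=x\cdot y,\qquad [z,z']=x\cdot y'+x'\cdot y .$$
Then $g(z-z')=g(z)+g(z')-[z,z']$, and $[z,z']\ge0$ on $\mathcal K$.

An affine subspace of $\mathcal H\times\mathcal H$ is *monotone* if $g(z-z')\ge0$ for all its points $z,z'$. It is *strictly antitone* if $g(z-z')<0$ for all distinct ones. It is maximal exactly when its dimension is $\dim\mathcal H$. The strictly and maximal antitone affine subspaces are the sets $\{(x,y):y+Qx=r\}$, where $Q$ is positive definite but not necessarily symmetric. Each of them meets each maximal monotone affine subspace in exactly one point [18, Lemmas 2.1 and 2.3, Corollary 2.2].

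A *slack matrix* of $K$ is a nonzero matrix $S=(a_i\cdot b_j)$ formed from finitely many $a_i\in K$ and $b_j\in K^*$. With $\|\cdot\|_*$ the trace norm and $\|\cdot\|$ the spectral norm, define
$$\vartheta(K)=\sup\{\|S\|_*/\|S\| : S\text{ is a slack matrix of }K\}.\tag{1}$$
Clearly $1\le\vartheta(K)\le\dim\mathcal H$. We write $\vartheta=\vartheta(K)$ and $\theta=32\vartheta$. We often use the inequality $\|U^TV\|_*\le\|U\|_F\|V\|_F$.

The *depth* $\sigma(z)$ of $z=(x,y)\in\mathcal K$ is the largest $\sigma\ge0$ for which some invertible linear map $A$ satisfies
$$\sigma|Aa|\le a\cdot y\quad(a\in K),\qquad \sigma|A^{-T}b|\le x\cdot b\quad(b\in K^*).\tag{2}$$
Equivalently, $x+\sigma E\subset K$ and $y+\sigma E^\circ\subset K^*$ for some ellipsoid $E$ centered at $0$ and its polar $E^\circ$. The maximum is attained by compactness, and it is positive exactly on $\operatorname{int}\mathcal K$.

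Put $\kappa(z)=g(z)/\sigma(z)^2$, and call $z\in\operatorname{int}\mathcal K$ *centered* if $\kappa(z)\le800\vartheta$. For the nonnegative orthant $\sigma(z)^2=\min_ix_iy_i$, so the centered pairs form one of the usual wide neighborhoods. All these notions are invariant under the changes of variables $(x,y)\mapsto(Ax,A^{-T}y)$, $K\mapsto AK$.

Lemmas 2.1–2.3 connect $\vartheta$ with depth. Lemma 2.4 limits what one search direction can reveal, and Lemma 2.5 is a tool for applying it.

**Lemma 2.1.** *For $z,z'\in\mathcal K$ we have $\sigma(z+z')\ge\sigma(z)+\sigma(z')$.*

*Proof:* Write $\sigma,\sigma'$ for the two depths. The claim is clear if one of them vanishes. Otherwise change variables so that the two ellipsoids are the unit ball $B$ and $DB$, with $D$ diagonal and positive. Put $D_1=(\sigma I+\sigma'D)/(\sigma+\sigma')$. Then $\sigma B+\sigma'DB\supset(\sigma+\sigma')D_1B$. The inequality between arithmetic and harmonic means gives
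$$\sigma B+\sigma'D^{-1}B\supset(\sigma I+\sigma'D^{-1})B\supset(\sigma+\sigma')D_1^{-1}B.\qquad∎$$

**Lemma 2.2.** *Suppose that $y:\operatorname{int}K\to\operatorname{int}K^*$ is continuous and $\kappa(x,y(x))\le\kappa_0$ for all $x$. Then $\vartheta\le\kappa_0$.*

*Proof:* Let $S=(a_i\cdot b_j)$ be a slack matrix. By continuity we may assume that all $a_i\in\operatorname{int}K$. For a nonnegative unit vector $u$, put $x=\sum u_ia_i$ and map $u$ to the normalization of the positive vector $(a_i\cdot y(x))_i$. Brouwer's theorem gives a fixed point. There $a_i\cdot y(x)=\lambda u_i$ for all $i$, with $\lambda=x\cdot y(x)$. Also $x\cdot b_j=(S^Tu)_j$. Applying (2) at $(x,y(x))$, we obtain
$$\|S\|_*\le\Big(\sum_i|Aa_i|^2\Big)^{1/2}\Big(\sum_j|A^{-T}b_j|^2\Big)^{1/2}\le\frac{\lambda\,|S^Tu|}{\sigma^2}\le\kappa_0\|S\|.\qquad∎$$

**Lemma 2.3.** *For every $v\in\mathcal H$ and $s>0$ there is a pair $c=(x,y)\in\mathcal K$ with $x-y=v$, $\sigma(c)\ge s$ and $g(c)\le\theta s^2$.*

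*Proof:* By scaling, assume $s=1$. Minimize $x\cdot y$ over $(x,y,A)$ subject to $x-y=v$ and to (2) with $\sigma=1$, imposed for unit vectors $a,b$.

This problem is feasible. Indeed, the separation theorem gives some $e\in\operatorname{int}K\cap\operatorname{int}K^*$, and $(v+te,te)$ has large depth for large $t$. The objective $|x|^2-x\cdot v$ is coercive, and (2) then bounds $A$ and $A^{-1}$. Hence the minimum is attained.

John's multiplier rule for compact families of constraints [9] gives $\lambda_0\ge0$ and finitely many active $a_i,b_j$ with multipliers $p_i,q_j>0$. At least one multiplier is nonzero. Normalize so that
$$|Aa_i|=a_i\cdot y=1,\qquad |A^{-T}b_j|=x\cdot b_j=1.$$
Put $\bar a=\sum p_ia_i$ and $\bar b=\sum q_jb_j$. Let $U$ and $V$ have columns $\sqrt{p_i}Aa_i$ and $\sqrt{q_j}A^{-T}b_j$. Stationarity in $x$ and in $A$ reads
$$\lambda_0(x+y)=\bar a+\bar b,\qquad UU^T=VV^T=:M.$$
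Thus $\tau:=\operatorname{Tr}M=\sum p_i=\sum q_j=\bar a\cdot y=x\cdot\bar b$.

If $\lambda_0=0$, then $0\le\bar a\cdot\bar b=-|\bar a|^2$. This gives $\tau=0$, so all multipliers vanish, which is impossible. We may therefore take $\lambda_0=1$. Then $(\bar a-x)\cdot(\bar b-y)\le0$. With $\beta=\bar a\cdot\bar b$, this says
$$\beta+g(c)\le2\tau,\qquad\text{hence}\qquad\beta\,g(c)\le\tau^2.$$
In particular $\tau>0$.

Consider $S=U^TV=(\sqrt{p_iq_j}\,a_i\cdot b_j)$. The nonzero eigenvalues of $SS^T=U^TMU$ are those of $M^2$. So $\|S\|_*=\tau$, and $\beta>0$ because $S$ is nonnegative and nonzero.

Put $R=16\beta/\tau$. Delete the rows with $a_i\cdot\bar b>R$ and the columns with $\bar a\cdot b_j>R$. By Markov's inequality, each deleted set has weight at most $\tau/16$. Each deletion therefore lowers the trace norm by at most $\sqrt{\tau/16}\sqrt\tau=\tau/4$.

The remaining slack matrix $S'$ has $\|S'\|_*\ge\tau/2$. Componentwise, $S'\sqrt q\le R\sqrt p$ and $S'^T\sqrt p\le R\sqrt q$, so $\|S'\|\le R$ by Schur's test. Hence $\vartheta\ge\tau^2/(32\beta)\ge g(c)/32$. ∎

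Let $\mathcal A\perp\mathcal B$ be subspaces of $\mathcal H$, and let $\mathcal L$ be a strictly and maximal antitone affine subspace. Call $(dx,dy)\in\mathcal L$ *admissible* if $dx\perp\mathcal B$, $dy\perp\mathcal A$ and $dx\cdot dy=0$. A pair $(x,y)\in\mathcal B^\perp\times\mathcal A^\perp$ *survives* $\mathcal L$ if some admissible point satisfies $dx\cdot y=x\cdot dy=0$.

**Lemma 2.4.** *Let $x_i\in\mathcal B^\perp$ and $y_j\in\mathcal A^\perp$ be finite families with positive weights $p_i$ and $q_j$, each of total weight between $1/2$ and $1$. Let $\Gamma$ be a set of index pairs whose complement has product weight at most $2^{-12}$, and suppose that $0<x_i\cdot y_j\le\gamma$ on $\Gamma$. Assume that no $(x_i,y_j)$ with $(i,j)\in\Gamma$ survives $\mathcal L$.*

*Then one can delete rows of weight at most $1/32$, and columns of weight at most $1/32$, so that the rest of $(\sqrt{p_iq_j}\,x_i\cdot y_j)$ is the sum of a matrix of rank at most $6$ and a matrix of trace norm at most $4\gamma$.*

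*Proof:* **A Lorentzian subspace.** Put $\mathcal H'=(\mathcal A+\mathcal B)^\perp$ and $N=\dim\mathcal H'$. Orthogonal projection of $\mathcal B^\perp\times\mathcal A^\perp$ onto $\mathcal H'\times\mathcal H'$ preserves $[\cdot,\cdot]$ and has kernel $\mathcal A\times\mathcal B$. We identify vectors with their projections. If $N\le2$, the matrix has rank at most $2$ and we are done. If $\mathcal L$ met $\mathcal A\times\mathcal B$, every pair would survive. So assume that $N\ge3$ and that $\mathcal L$ misses $\mathcal A\times\mathcal B$.

The set $\mathcal L\cap(\mathcal B^\perp\times\mathcal A^\perp)$ is nonempty, because $\mathcal A\times\mathcal A^\perp$ is maximal monotone. Its dimension is at least $N$, and $[\cdot,\cdot]$ is negative definite on its direction space. On $\mathcal H'\times\mathcal H'$ the form has signature $(N,N)$. The projection of this set is therefore $c+\mathcal L_0$, where $\mathcal L_0$ is a negative definite subspace of dimension $N$, $[c,\mathcal L_0]=0$, and $[c,c]>0$.

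The subspace $\Lambda=\mathbb Rc+\mathcal L_0$ has signature $(1,N)$. Its $[\cdot,\cdot]$-orthogonal complement is positive definite, and we regard it as a Euclidean space. Let $\pi$ be the projection onto this complement along $\Lambda$. Abbreviate $\pi x=\pi(x,0)$ and $\pi y=\pi(0,y)$. If $[(x,y),c]=0$, then the $\Lambda$-component of $(x,y)$ lies in $\mathcal L_0$, and so
$$2\,x\cdot y\le|\pi x+\pi y|^2.\tag{3}$$

The $\Lambda$-components of $(x,0)$ and $(0,y)$ have the Gram matrix
$$\begin{pmatrix}-|\pi x|^2& x\cdot y-\pi x\cdot\pi y\\ x\cdot y-\pi x\cdot\pi y&-|\pi y|^2\end{pmatrix}.$$
Suppose that it is negative definite. Then the orthogonal complement of these two components in $\Lambda$ has signature $(1,N-2)$, so it contains a nonzero null vector. That vector is not in $\mathcal L_0$, so a multiple of it lies in $c+\mathcal L_0$. This multiple lifts to an admissible point, which shows that $(x,y)$ survives.

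On $\Gamma$ the Gram matrix is therefore not negative definite. Since $x_i\cdot y_j>0$, we conclude that
$$|\pi x_i||\pi y_j|+\pi x_i\cdot\pi y_j\le x_i\cdot y_j\le\gamma\qquad((i,j)\in\Gamma).\tag{4}$$

**A low rank approximation.** Call a row or column *regular* if its entries outside $\Gamma$ have weight at most $1/64$. The irregular rows have weight at most $1/64$, and so do the irregular columns. Choose a regular row $i_0$ maximizing $\alpha=|\pi x_{i_0}|$, and a regular column $j_0$ maximizing $\beta=|\pi y_{j_0}|$. Keep the regular rows with $(i,j_0)\in\Gamma$ and the regular columns with $(i_0,j)\in\Gamma$. On each side this deletes weight at most $1/32$.

Let $Z$ be the span of $\pi x_{i_0}$ and $\pi y_{j_0}$. Let $e_i$ and $f_j$ be the components of $\pi x_i$ and $\pi y_j$ orthogonal to $Z$. If $\alpha\beta>0$, then (4) gives, for each kept row,
$$|e_i|^2\le\frac{(|\pi x_i|\beta-\pi x_i\cdot\pi y_{j_0})(|\pi x_i|\beta+\pi x_i\cdot\pi y_{j_0})}{\beta^2}\le\frac{2\alpha\gamma}{\beta}.$$
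Similarly $|f_j|^2\le2\beta\gamma/\alpha$ for each kept column. If $\alpha\beta=0$, then all kept $e_i$ or all kept $f_j$ vanish. In both cases the matrices $E,F$ with columns $\sqrt{p_i}e_i$ and $\sqrt{q_j}f_j$ satisfy $\|E\|_F\|F\|_F\le2\gamma$.

Write $x=\sum\sqrt{p_i}\xi_ix_i$ and $y=\sum\sqrt{q_j}\xi'_jy_j$, summing over kept indices. The conditions $\pi x\perp Z$ and $[(x,0),c]=0$ define a subspace of vectors $\xi$ of codimension at most $3$. Impose the corresponding conditions on $\xi'$. Applying (3) to $(\lambda x,\pm y/\lambda)$ and optimizing over $\lambda>0$ gives
$$|x\cdot y|\le2|E\xi||F\xi'|.$$
So the compression of our matrix to these two subspaces has trace norm at most $2\|E\|_F\|F\|_F\le4\gamma$. The compression differs from the matrix by rank at most $6$. ∎

**Lemma 2.5.** *Let $c_l\in\mathbb R^m$ be finitely many vectors with positive weights $p_l$ of total at most $1$, and let $R=128m$. There are coefficient vectors $h^i=(h^i_l)_l$, depending linearly on $c_i$, with $\sum_lp_lh^i_lc_l=c_i$. For all $i$ outside a set of weight at most $1/64$, they satisfy*
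$$\max_l|h_l^i|\le R,\qquad\sum_lp_l(h^i_l)^2\le R.$$

*Proof:* Work in the span of the $c_l$. The function
$$\sum_lp_l\sqrt{R^2+R|Ac_l|^2}-\log|\det A|$$
tends to infinity when $A$ becomes large or singular, so it has a minimizer. Put $u_l=Ac_l$ and $w_l=(1+|u_l|^2/R)^{-1/2}$. Stationarity gives $\sum p_lw_lu_lu_l^T=I$.

Set $h^i_l=w_l\,u_l\cdot u_i$. Then $\sum_lp_lh_l^ic_l=c_i$, $|h^i_l|\le\sqrt R|u_i|$, and $\sum_lp_l(h_l^i)^2\le|u_i|^2$. Finally, $\sum p_lw_l|u_l|^2\le m$, and $w_l|u_l|^2\ge R/\sqrt2$ whenever $|u_l|^2>R$. Such indices therefore have weight at most $\sqrt2\,m/R<1/64$. ∎

## 3. Main Results.

Let $\mathcal F$ be a maximal monotone affine subspace of $\mathcal H\times\mathcal H$. The complementarity problem over $K$ asks for $z\in\mathcal F\cap\mathcal K$ with gap $g(z)=0$. A primal-dual pair of *conic linear programs* is the special case
$$\mathcal F=(x_0+\mathcal U)\times(y_0+\mathcal U^\perp),\qquad \mathcal U\text{ a subspace of }\mathcal H.\tag{5}$$

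A *method* is given $K$ and a starting pair $z_0=(x_0,y_0)\in\mathcal F\cap\operatorname{int}\mathcal K$. It learns about $\mathcal F$ only through *search directions*: it names a strictly and maximal antitone affine subspace $\mathcal L$ and receives the exact point $\mathcal F\cap\mathcal L$. Its choices and its output are arbitrary deterministic functions of $K$, $z_0$ and the earlier answers. For the semidefinite cone, the directions of [18, Theorem 3.1] are of this form under the hypotheses stated there.

Let $T(K)$ be the least $k$ such that some method, for every centered $z_0$ and every $\mathcal F\ni z_0$, uses at most $k$ search directions and outputs $z\in\mathcal F\cap\mathcal K$ with $g(z)\le g(z_0)/2$.

**Theorem 3.1.** *Let $K$ be any proper cone and $\vartheta=\vartheta(K)$.*

(i) *Let $0<\epsilon<1$ and $j_0=\lceil\log_2\max\{1,\kappa(z_0)/(800\vartheta)\}\rceil$. There is a method that, for every $\mathcal F$ and $z_0$, outputs $z\in\mathcal F\cap\operatorname{int}\mathcal K$ with $g(z)\le\epsilon g(z_0)$ after at most*
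$$\lceil28800\,\vartheta\rceil\,\big(2j_0+\lceil\log_2(1/\epsilon)\rceil\big)$$
*search directions.*

(ii) *There is a centered $z_0$ from which every method needs at least $2^{-19}\sqrt\vartheta$ search directions, in the worst case over the conic linear programs* (5)*, to halve the gap.*

*In particular,*
$$2^{-19}\sqrt{\vartheta(K)}\le T(K)\le\lceil28800\,\vartheta(K)\rceil .$$

Let $\nu(K)$ be the infimum of the parameters of logarithmically homogeneous self-concordant barriers for $K$. For $\omega\ge1$, define
$$K_{d,\omega}=\{(r,s,u)\in\mathbb R_+^2\times\mathbb R^d:\ N(u)^2\le2rs\},\qquad N(u)^2=\omega^2|u_+|^2+|u_-|^2,$$
where $u_+$ and $u_-$ are the positive and negative parts of $u$.

**Theorem 3.2.**

(i) *For every proper cone, $\vartheta(K)\le\nu(K)$.*

(ii) *The orthant $\mathbb R^n_+$ and the cone of $n\times n$ positive semidefinite matrices both have $\vartheta=n$. Moreover, $T(\mathbb R^n_+)=\Theta(\sqrt\vartheta)$.*

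(iii) *If $d\ge\omega^4$, then $\omega/2\le\vartheta(K_{d,\omega})\le2\omega$ and $T(K_{d,\omega})\ge\omega/2304$. Hence $T=\Theta(\vartheta)$ for these cones.*

(iv) *For $d\ge3$, we have $\vartheta(K_{d,2})\le4$ and $\nu(K_{d,2})\ge\lfloor d/3\rfloor^{1/12}/11$.*

**Remark 3.3.** By Theorem 3.1, a family of cones admits a uniform bound $O(\log(2/\epsilon))$ from centered starts if and only if $\vartheta$ is bounded on it. By Theorem 3.2 (ii) and (iii), neither exponent in Theorem 3.1 can be improved. By (iv), no unbounded increasing function of $\nu(K)$ is a lower bound for $T(K)$.

Both lower bounds on $T$ use the following device. Fix $z_0$, and write each answer as $z_0+(dx,dy)$. Let $\mathcal A$ and $\mathcal B$ be the spans of the vectors $dx$ and $dy$ given so far. We answer a query $\mathcal L$ with an admissible point of $\mathcal L-z_0$, which keeps $\mathcal A\perp\mathcal B$. By uniqueness of the intersection, every problem (5) with $\mathcal A\subset\mathcal U\subset\mathcal B^\perp$ produces the same answers.

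A *certificate* is a pair $(X,Y)\in\mathcal K$ with $X-x_0\perp\mathcal B$ and $Y-y_0\perp\mathcal A$. Its *value* is $\delta=g(z_0)-[z_0,(X,Y)]$. Thus
$$(X-x_0)\cdot(Y-y_0)=X\cdot Y+\delta.\tag{6}$$
If $(X-x_0,Y-y_0)$ survives $\mathcal L-z_0$, then the query can be answered so that $(X,Y)$ remains a certificate.

**Lemma 3.4.** *Suppose that a certificate of value $\delta$ exists when a method stops. Then, on some problem* (5) *consistent with the answers, the output is infeasible or has gap at least $\delta$.*

*Proof:* Both $\mathcal U_1=\mathcal A+\mathbb R(X-x_0)$ and $\mathcal U_2=(\mathcal B+\mathbb R(Y-y_0))^\perp$ are consistent with the answers. Suppose that the output $(x,y)$ is feasible for both.

For $\mathcal U_1$ we have $(X-x_0)\cdot(y-y_0)=0$. Since $X\cdot y\ge0$, this gives $x_0\cdot y\ge g(z_0)-X\cdot y_0$. For $\mathcal U_2$ we obtain in the same way $x\cdot y_0\ge g(z_0)-x_0\cdot Y$. As $(x-x_0)\cdot(y-y_0)=0$,
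$$x\cdot y=x\cdot y_0+x_0\cdot y-g(z_0)\ge\delta.\qquad∎$$

*Proof of Theorem 3.1:* **Part (i).** The method works in phases of $m=\lceil900\theta\rceil$ search directions. Let $z=(x,y)\in\mathcal F\cap\operatorname{int}\mathcal K$ be the current pair. Put $g=g(z)$ and $\lambda=\max\{25,\kappa(z)/\theta\}$. Then $\sigma(z)^2\ge g/(\theta\lambda)$.

After scaling and a change of variables, we may assume that $g=\theta\lambda$ and that (2) holds at $z$ with $\sigma=1$ and $A=I$. Taking $a=x$ and $b=y$ in (2) gives $|x|,|y|\le g$. Set
$$u=\frac{\sqrt\lambda}{30}\ge\frac16,\qquad s=u\sqrt\lambda,\qquad\rho=u+3u^2 .$$
Then $\theta s^2=gu^2$ and $g/m\le u^2$.

Start with $w^0=0$. For $t=0,\dots,m-1$, do the following.

1. Query the antitone subspace $\{(x',y'):x'+y'=w^t\}$. Call the answer $z^t=(x^t,y^t)$, and put $v^t=x^t-y^t$.
2. By Lemma 2.3, choose $c^t=(\hat x^t,\hat y^t)$ with $\hat x^t-\hat y^t=v^t$, $\sigma(c^t)\ge s$ and $g(c^t)\le gu^2$.
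3. Put $w^{t+1}=\hat x^t+\hat y^t$.

Let $\bar z$ and $\bar c$ be the averages of the $z^t$ and of the $c^t$. The next pair is
$$z^+=(\bar z+\rho z)/(1+\rho)\in\mathcal F.$$

*The gap.* We have $4g(z^t)=|w^t|^2-|v^t|^2$ and $4g(c^t)=|w^{t+1}|^2-|v^t|^2$. Since $w^0=0$, summation gives $\sum g(z^t)\le\sum g(c^t)\le mgu^2$. Monotonicity makes $g$ convex on $\mathcal F$. Therefore
$$g(z^+)\le g\,\frac{u^2+\rho}{1+\rho}=g\,\frac{u+4u^2}{1+u+3u^2}.\tag{7}$$
The last fraction is always at most $4/3$, and it equals $2/9$ when $\lambda=25$.

*The depth.* Put $w=x+y$ and $v=x-y$. Monotonicity gives $|v^t-v|\le|w^t-w|$. Also $g(c^t-z)\le gu^2+g$, because $[c^t,z]\ge0$. Hence
$$|w^{t+1}-w|^2=|v^t-v|^2+4g(c^t-z)\le|w^t-w|^2+4g(1+u^2).$$
As $|w|\le2g$, it follows that $|w^m|\le4g+2\sqrt{mg(1+u^2)}$.

The differences $c^t-z^t=\frac12(w^{t+1}-w^t,\,w^{t+1}-w^t)$ telescope. So $\bar c-\bar z=(d,d)$ with $d=w^m/(2m)$, and
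$$|d|\le2u^2+u\sqrt{1+u^2}\le\rho.$$
By (2), $\rho z-(d,d)\in\mathcal K$. Now $(1+\rho)z^+=\bar c+(\rho z-(d,d))$, so Lemma 2.1 gives $\sigma(z^+)\ge s/(1+\rho)$. Together with (7),
$$\kappa(z^+)\le\theta(1+u+3u^2)(4+1/u)\le450\,\theta u^2=\theta\lambda/2 .$$
The second inequality holds because $(u^{-2}+u^{-1}+3)(4+u^{-1})$ is decreasing and equals $450$ at $u=1/6$.

Since $25\theta=800\vartheta$, the pair is centered after $j_0$ phases, and the gap has grown by a factor of at most $2^{j_0}$. Each later phase returns a centered pair and at least halves the gap. This proves (i).

**Part (ii).** *A normalized slack matrix.* Choose a slack matrix $S$ with $\|S\|=1$ and $n:=\|S\|_*\ge\vartheta/2$, without zero rows or columns. The singular value decomposition gives $S=U^TV$ with $\|U\|_F^2=\|V\|_F^2=n$. Let $np_i$ and $nq_j$ be the squared lengths of the columns of $U$ and $V$. Then $p$ and $q$ are probability vectors. Rescale the generating vectors so that
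$$S=(\sqrt{p_iq_j}\,a_i\cdot b_j).$$
Deleting rows of weight at most $1/16$ and columns of weight at most $1/16$ lowers the trace norm by at most $n/4+n/4$. The pair $\bar z=(\sum p_ia_i,\sum q_jb_j)$ has $g(\bar z)=\sqrt p^{\,T}S\sqrt q\le1$.

*The start.* By Lemma 2.3, there is a pair $c$ whose components have the same difference as those of $\bar z$, with $\sigma(c)\ge\theta^{-1/2}$ and $g(c)\le1$. Then $g(c-\bar z)\ge0$, so $[c,\bar z]\le2$ and $g(c+\bar z)\le4$. Put $z_0=8(c+\bar z)$. We have $\kappa(z_0)\le4\theta$, so $z_0$ is centered. Also $g(z_0)\le256$, and
$$[z_0,\bar z]\le8[c+\bar z,c+\bar z]=g(z_0)/4.$$
Before any query, $\bar z$ is thus a certificate of value $\delta$ with $\frac34g(z_0)\le\delta\le256$.

Let $k<2^{-19}\sqrt\vartheta$. We answer $k$ queries while keeping a certificate of value $\delta$, and Lemma 3.4 then proves (ii). We may assume $k\ge1$. Put
$$R=128(k+3)\le2^9k,\qquad t=2^{-12}/k.$$

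*The invariant.* After $\ell\le k$ queries, the certificate will have the form
$$X=\sum_lp_l(1-\zeta_l)a_l+X',\qquad X'\in K,\quad\zeta_l\le1,\quad\sum_lp_l\zeta_l^2\le2\ell t .$$
The vector $Y$ will have the corresponding form in terms of the $b_j$, and $X\cdot Y\le1+\ell/k$. This holds at $\ell=0$.

*Candidates.* Suppose that it holds for some $\ell<k$. Call $l$ *active* if $\zeta_l\le1/2$. The inactive indices have weight at most $8kt<1/64$.

For active $l$, let $c_l\in\mathbb R^{k+3}$ list the number $\zeta_l$ and the inner products of $a_l$ with $y_0$, with $Y$, and with a basis of $\mathcal B$. Apply Lemma 2.5 to these vectors, put $h^i_l=0$ for inactive $l$, and discard the exceptional indices. For each remaining active $i$, define
$$a_i'=a_i-\sum_lp_lh^i_la_l,\qquad X_i=X+ta'_i .$$
Then $a'_i$ is orthogonal to $y_0$, $Y$ and $\mathcal B$.

The vector $X_i$ has the required form, with $X'+ta_i$ and $\zeta+th^i$ in place of $X'$ and $\zeta$. Indeed, $tR\le1/2$ gives $\zeta_l+th^i_l\le1$. Moreover, $\sum_lp_l\zeta_lh^i_l=\zeta_i\le1/2$, so the weighted sum of squares grows by at most $t+t^2R\le2t$.

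Define $b'_j$ and $Y_j=Y+tb'_j$ symmetrically. Every $(X_i,Y_j)$ is a certificate of value $\delta$, and
$$X_i\cdot Y_j=X\cdot Y+t^2a'_i\cdot b'_j.\tag{8}$$
On each side we have discarded weight at most $1/32$.

Expand $a_i'\cdot b_j'$ into four terms. Using $\|S\|=1$ and Lemma 2.5, their weighted mean absolute values are at most $1$, $\sqrt R$, $\sqrt R$ and $R$. The sum is at most $4R\le2^{11}k$. Let $\Gamma$ consist of the remaining pairs with $|a_i'\cdot b_j'|\le2^{23}k$. By Markov's inequality, its complement has weight at most $2^{-12}$.

On $\Gamma$, (8) shows that $X_i\cdot Y_j\le X\cdot Y+1/k$. So every pair in $\Gamma$ satisfies the invariant for $\ell+1$.

*Some candidate survives.* Put $x_i=X_i-x_0$ and $y_j=Y_j-y_0$. By (6), $0<x_i\cdot y_j\le258$ on $\Gamma$. Suppose that no pair in $\Gamma$ survives the next query, and apply Lemma 2.4. In total, we have then deleted weight at most $1/16$ on each side.

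The vectors $h^i$ depend linearly on $c_i\in\mathbb R^{k+3}$. By (6) and (8), the matrix $(\sqrt{p_iq_j}\,x_i\cdot y_j)$ therefore differs from the corresponding submatrix of $t^2S$ by rank at most $2(k+3)+1$. That submatrix of $t^2S$ is consequently the sum of a matrix of rank at most $2k+13$ and a matrix of trace norm at most $4\cdot258$.

But its trace norm is at least $t^2n/2$, and its singular values are at most $t^2$. Hence
$$t^2\big(n/2-2k-13\big)\le1032,\qquad\text{so}\qquad\vartheta\le2n\le2^{37}k^2 .$$
This contradicts $k<2^{-19}\sqrt\vartheta$. Some pair in $\Gamma$ thus survives, and the induction is complete. ∎

*Proof of Theorem 3.2:* **Part (i).** Let $\Phi$ be a logarithmically homogeneous self-concordant barrier with parameter $\nu$, and let $y(x)=-\nabla\Phi(x)$. Then $x\cdot y(x)=\nu$. The Dikin ellipsoids of $\Phi$ at $x$ and of its conjugate barrier at $y(x)$ lie in $K$ and $K^*$, and after translation to $0$ they are polar to each other [16, Chapter 2]. So $\kappa(x,y(x))\le\nu$, and Lemma 2.2 applies.

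**Part (ii).** Both cones have the $n\times n$ identity as a slack matrix, and both have barriers with parameter $n$. So $\vartheta=n$. A centered pair in the orthant satisfies $x_iy_i\ge g/(800n)$ for all $i$. From such a pair, the wide-neighborhood method of Ai and Zhang [1] for monotone linear complementarity problems halves the gap with $O(\sqrt n)$ Newton directions. Theorem 3.1 (ii) gives the matching lower bound.

**Part (iii).** Write $K=K_{d,\omega}$ and $e=(1,1,0)$.

*Bounds on $\vartheta$.* The cone $K$ is the closed cone generated by $\{(1,s,u):s\ge f(u)\}$, where $f=N^2/2$. This function is continuously differentiable, and
$$\tfrac12|h|^2\le f(u+h)-f(u)-\nabla f(u)\cdot h\le\tfrac12\omega^2|h|^2.$$
Write $x\in\operatorname{int}K$ as $r(1,f(u_0)+\eta,u_0)$ with $r,\eta>0$. Define a linear map $A_x$ by
$$A_x(1,s,u)=\frac1r\left(1,\ \frac{s-f(u_0)-\nabla f(u_0)\cdot(u-u_0)}{\eta},\ \frac{u-u_0}{\sqrt\eta}\right).$$
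It sends $x$ to $e$. It sends $K$ to a cone lying between $\{\omega^2|u|^2\le2rs\}$ and the self-dual cone $\{|u|^2\le2rs\}$, where $r,s\ge0$.

So $A_xK$ contains the ball of radius $1/\omega$ about $e$, and its dual contains the ball of radius $1$ about $e$. The continuous map $y(x)=A_x^Te$ therefore satisfies $\kappa(x,y(x))\le2\omega$. Lemma 2.2 gives
$$\vartheta(K_{d,\omega})\le2\omega\qquad\text{for every }d.\tag{9}$$

Put $N'(w)^2=|w_+|^2+|w_-|^2/\omega^2$. By the Cauchy–Schwarz inequality, $K^*$ contains every $(r,s,w)$ with $r,s\ge0$ and $N'(w)^2\le2rs$. Let $e_i$ be the coordinate vectors of $\mathbb R^d$. The vectors
$$a_i=(2^{-1/2},2^{-1/2},-e_i),\qquad b_j=(2^{-1/2},2^{-1/2},-\omega e_j)$$
give the slack matrix with entries $1+\omega\delta_{ij}$. Hence $\vartheta\ge d(1+\omega)/(d+\omega)\ge\omega/2$.

*The lower bound on $T$.* The start $z_0=(e,e)$ has gap $2$ and $\kappa(z_0)\le2\omega$, so it is centered. We use certificates $X=(\frac18,\frac18,u)$ and $Y=(\frac18,\frac18,w)$. They have value $3/2$, and initially $u=w=0$.

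Let $1\le k<\omega/2304$, and put $t=1/(12\sqrt k)$ and $\epsilon=1/(\omega\sqrt k)$. After $\ell\le k$ queries we will have
$$u=-t\Big(\sum_{i\in I}e_i+h\Big),\qquad w=-t\omega\Big(\sum_{j\in J}e_j+h'\Big),$$
where $I$ and $J$ are disjoint sets of size $\ell$, and $|h|,|h'|\le\ell\epsilon$. This form implies
$$N(u),\,N'(w)\le2t\sqrt k=\tfrac16<\tfrac{\sqrt2}8,\qquad u\cdot w\le3t^2k=\tfrac1{48}.$$
So $(X,Y)\in\mathcal K$, and the quantity (6) lies in $(0,2]$.

Let $\Pi$ and $\Pi'$ be the orthogonal projections in $\mathbb R^d$ onto the spans of the $\mathbb R^d$-components of $\mathcal B$ and of $\mathcal A$. Both have rank at most $k$. Consider the indices $i\notin I\cup J$ with $|\Pi e_i|,|\Pi'e_i|\le\epsilon$. Their number $D$ satisfies
$$D\ge d-2k-2k^2\omega^2\ge\omega^4/2.$$
Give each of them weight $1/D$. The candidates are
$$u_i=u-t(e_i-\Pi e_i),\qquad w_j=w-t\omega(e_j-\Pi'e_j).$$
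For $i\ne j$ they define a certificate of the required form. Let $\Gamma$ be the set of these pairs. Its complement has weight $1/D\le2^{-12}$.

The weighted matrix of Lemma 2.4 equals $t^2\omega/D$ times the identity, plus a matrix of rank at most $2k+2$. Suppose that no pair in $\Gamma$ survives. After the deletions in that lemma, at least $15D/16$ diagonal entries remain. With $\gamma=2$, we obtain
$$\frac{t^2\omega}{D}\Big(\frac{15}{16}D-2k-8\Big)\le8 .$$
The bracket exceeds $D/2$, so $\omega\le16/t^2=2304k$, a contradiction. Thus a certificate of value $3/2$ outlasts $k$ queries. The initial certificate covers $k=0$, and Lemma 3.4 gives $T\ge\omega/2304$.

**Part (iv).** The bound on $\vartheta$ is (9). Restrict a barrier for $K_{d,2}$ to the slice $r=s=2^{-1/2}$. This gives a $\nu$-self-concordant barrier $\Phi$ for
$$\Omega=\{u:4|u_+|^2+|u_-|^2\le1\}.$$
This body contains the ball of radius $1/2$ about $0$.

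Let $|h|_u$ be the Hessian norm of $\Phi$. We use the following standard facts [16, Chapter 2], together with $\nu\ge1$.

- If $|h|_u<1$, then $u+h\in\operatorname{int}\Omega$.
- If $u'\in\Omega$, then $\nabla\Phi(u)\cdot(u'-u)\le\nu$.
- If $u\pm h\in\Omega$, then $|h|_u\le1+3\nu$. (The sharper constant $\nu+2\sqrt\nu\le3\nu$ is Theorem 5.3.8 in Nesterov's *Lectures on Convex Optimization*, and we use it.)
- $|D^3\Phi(u)[h,h,h]|\le2|h|_u^3$.

Let $m=\lfloor d/3\rfloor$. Let $\xi\in\mathbb R^d$ consist of $m$ independent blocks, padded with zeros. Each block is a uniformly random permutation of $(2,-1,-1)/\sqrt{18m}$. Then $N(\xi)^2=1$ and $N(-\xi)^2=2/3$ always. Put
$$\eta=\frac1{20\nu},\qquad t_1=1-\eta,\qquad t_2=1-2\eta.$$

*The barrier distinguishes $\xi$ from $-\xi$.* Let $\psi(t)=\Phi(t\xi)$. The first two facts give $\psi''(t)\ge(1-t)^{-2}$ and $\psi'(0)\ge-\nu$. Hence
$$\Phi(t_1\xi)-\Phi(t_2\xi)\ge\log2-\eta(\nu+1)\ge\log2-\tfrac1{10}.$$
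Since $-\sqrt{3/2}\,\xi\in\Omega$, the derivative of $\Phi(-t\xi)$ is at most $5\nu$ on $[0,1]$. So $\Phi(-t_1\xi)-\Phi(-t_2\xi)\le1/4$. Writing $\Delta(t)=\mathbb E[\Phi(t\xi)-\Phi(-t\xi)]$, we obtain
$$\Delta(t_1)-\Delta(t_2)\ge1/3.\tag{10}$$

*Smoothness prevents this unless $\nu$ is large.* Fix $t\in\{t_1,t_2\}$. As in Lindeberg's proof of the central limit theorem, pass from $t\xi$ to $-t\xi$ by negating one block at a time. One such change replaces $u+h$ by $u-h$. Here $h$ is independent of $u$, $\mathbb Eh=0$, and $|h|\le(3m)^{-1/2}$.

Each block contributes at most $t^2/m$ to $N^2$. So the segment from $u-h$ to $u+h$ lies in $(1-\eta)\Omega$. Every point of it is the center of a ball of radius $\eta/2$ inside $\Omega$. By the third fact, the Hessian norm of $h$ along the segment is at most $120\nu^2|h|$.

Expand $\Phi(u+h)-\Phi(u-h)$ about $u$. The linear term has mean zero, and the quadratic terms cancel. By the fourth fact, the remainder is at most $\frac23(120\nu^2|h|)^3$. Summing over the blocks gives
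$$|\Delta(t)|\le\tfrac23\,m\,(120\nu^2)^3(3m)^{-3/2}.$$
With (10), this yields $(120\nu^2)^3\ge\sqrt m$. Hence $\nu\ge m^{1/12}/11$. ∎

## 4. Concluding Remarks on Theorems 3.1 and 3.2.

(A) The method of Theorem 3.1 (i) uses only symmetric operators $Q$, and it keeps the same $Q$ throughout a phase. It does not follow the central path of a barrier. Its auxiliary points $c^t$ need not depend continuously on $v^t$, and the proof uses only their depth and their gap. We do not claim that Lemma 2.3 can be implemented efficiently for every cone.

(B) For the orthant and the semidefinite cone, take $S$ to be the identity in the proof of Theorem 3.1 (ii). Then $\bar z$ is already central, and one may take $c=0$. The lower bound $\Omega(\sqrt n)$ therefore holds from a point on the central path. There, the short-step algorithms halve the gap with an optimal number of search directions, up to a constant factor, among all deterministic methods.

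(C) The two problems in the proof of Lemma 3.4 have optimal values of $\min y_0\cdot x$ that differ by at least $\delta$. So both lower bounds also hold for estimating the optimal value within $g(z_0)/4$. They consequently apply to methods whose iterates and output are infeasible.

(D) The invariant is self-dual, since transposition exchanges the slack matrices of $K$ and $K^*$. It is also additive: $\vartheta(K_1\times K_2)=\vartheta(K_1)+\vartheta(K_2)$. Block diagonal slack matrices give one inequality. For the other, a slack matrix of the product is $S_1+S_2$ with $S_1$ and $S_2$ entrywise nonnegative, so that $\|S_i\|\le\|S_1+S_2\|$.

(E) Our lower bounds concern deterministic methods and a single halving of the gap. We have not proved them for randomized methods, nor with a factor $\log(1/\epsilon)$. By Theorem 3.2, locating $T(K)$ between $\sqrt\vartheta$ and $\vartheta$ requires information about $K$ beyond $\vartheta$. We have not tried to optimize the constants or the exponent $1/12$.
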